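# LIMIT SET AND LIMIT LAW OF A STOCHASTIC APPROXIMATION PROCESS WITH A CONVEX SET OF SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X_{n+1}=\Pi(X_n-a_nY_n)$, where $\Pi$ projects on a convex body $K$ of $\mathbb R^k$, $Y_n$ is an unbiased observation of a subgradient of a convex function $f$, and $a_n=cn^{-\gamma}$. Known theorems bring $X_n$ close to the set $B$ of minimizers. We study its motion along $B$. Under moment and non-degeneracy conditions on $Y_n$, the limit set is almost surely the whole of $B$ when $0<\gamma\le 1/2$.

Suppose further that $\gamma<1/2$, that the second moment matrix of $Y_n$ tends to $\sigma^2\mathrm{Id}$ near $B$, and that $f$ has zero gradient at a point of $B$ or $B$ has an interior point. Then the process is almost surely equidistributed according to the densities proportional to $\exp(-2f/(\sigma^2a_n))$ on $K$. No curvature is assumed and the noise need not be Gaussian. If $f$ and $K$ are also subanalytic, the mean of the iterates tends to the limit of the centroids of the sublevel sets of $f$. We also treat piecewise affine problems with bounded isotropic observations, and give applications to quantile intervals and median regression.

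**AMS Subj. Classification:** 62L20, 60F15, 90C15

**Key Words:** stochastic approximation, set of solutions, Gibbs law, optimal transport, quantile interval

## 1. Introduction

Bennar and Monnez [3] study a projected process whose mean equation has a set of solutions, and give conditions under which its distance to that set tends to $0$. We take their process with scalar gains and a fixed solution set $B$. The data are:

- a non-empty closed convex set $K\subset\mathbb R^k$, with its projection $\Pi$;
- an increasing sequence of $\sigma$-algebras $(T_n)$;
- $T_{n+1}$-measurable random vectors $Y_n$, with $E[Y_n\mid T_n]=M_n(X_n)$;
- positive numbers $a_n$, a $T_1$-measurable point $X_1\in K$, and the recursion
$$X_{n+1}=\Pi(X_n-a_nY_n).$$

The convergence of $d(X_n,B)$ does not say which solutions are approached, or how often. For example, the process proposed in [3] for a quantile interval tends to one random point of the interval, and so does not estimate its two ends. We answer these questions for slowly decreasing gains, under moment conditions and a lower bound on
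$$\Gamma_n=E[Y_nY_n'\mid T_n].$$

The main result is Theorem 7. It concerns the minimization of a convex function $f$ on a compact $K$, with $a_n=cn^{-\gamma}$ and $0<\gamma<1/2$. It requires $\Gamma_n$ to be asymptotically scalar, and the sublevel sets of $f$ to be wide compared with one step. The second condition holds if $\nabla f$ vanishes at one solution. The process then follows the Gibbs laws of $f$, however degenerate $f$ is and however $B$ meets the boundary of $K$. For subanalytic data this identifies the almost sure limit of the averaged process (Corollary 8). Without these two conditions, the process still visits every neighbourhood of every solution (Theorem 9), and its limiting empirical laws have densities on $B$ (Theorem 10). For piecewise affine problems with bounded observations that are isotropic along $B$, the limit law is uniform (Theorem 11). Sections 4 and 5 contain the applications.

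The differential equation method [2, 4] does not distinguish between laws carried by $B$, since all of them are invariant. Motion along a set of solutions is described in [12, 14] when that set is a smooth manifold attracting at an exponential rate. Limits of Gibbs laws are studied in [11]. For an isolated minimum and constant gain, [6] obtains Gaussian limits under strong convexity and observes non-Gaussian limits numerically without it. Non-Gaussian noise with smooth coefficients is treated in [7].

The closest results concern the Langevin diffusion [1] and Langevin algorithms [5, 9, 13], which add a Gaussian vector at each step. The form of our Lemma 4 comes from Durmus, Majewski and Miasojedow [9], whose inequality already gives a bound like Theorem 6 for isotropic Gaussian noise and no constraint. Their proof uses the fact that a Gaussian step solves the heat equation. Here the law of $X_n$ may have finite support. As in [3], we expand time-dependent Lyapunov functions that do not increase under $\Pi$. We choose them as optimal transport potentials smoothed by a kernel with Lipschitz logarithm, which controls the Taylor remainder without any regularity of $f$ or $K$.

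Throughout, $\mu_n$ is the law of $X_n$, $\hat\mu_n=\frac1n\sum_{j\le n}\delta_{X_j}$ and $\bar X_n=\frac1n\sum_{j\le n}X_j$. Convergence of laws is weak convergence, $W_2$ is the quadratic Wasserstein distance, and
$$\Delta(\mu,\pi)=\sup\{|\mu(C)-\pi(C)| : C\text{ a convex Borel set}\}.$$
A prime denotes transposition. Symmetric matrices are ordered as quadratic forms. For $G>0$ we put $J(G)=\operatorname{tr}G-k-\log\det G$. This is non-negative, and $J(\mathrm{Id})=0$.

## 2. Lemmas

Suppose:

- (H1a) There are $q\ge3$ and $L>0$ such that $E[\|Y_n\|^q\mid T_n]\le L^q$ for all $n$.
- (H1b) There is $\lambda>0$ such that $\Gamma_n\ge\lambda\,\mathrm{Id}$ for all $n$.
- (H2) $K$ is compact with non-empty interior. A continuous convex function $f$ on $K$, with minimum $0$, satisfies $f(z)\ge f(x)+\langle M_n(x),z-x\rangle$ for all $x,z\in K$ and all $n$.

Under H2, let $D$ be the diameter of $K$, $K_s=\{x\in K:f(x)\le s\}$ and $B=K_0$. Let $w(s)$ be the radius of the largest ball in $K_s$. For $t>0$, the Gibbs law is
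$$\pi_t(dx)=\mathcal Z_t^{-1}e^{-f(x)/t}1_K(x)\,dx .$$
Place the origin in $B$. Let $\mathcal E$ be the linear span of $B$, $m$ its dimension, and $Q$ the orthogonal projection on $\mathcal E$.

**Lemma 1** *Assume H2 holds.*

*(a) For $0<u\le1$, $w(us)\ge u\,w(s)$ and $\operatorname{vol}K_{us}\ge u^k\operatorname{vol}K_s$.*

*(b) $\pi_t$ is a mixture of the uniform laws on the sets $K_{st}$, where the mixing variable $s$ satisfies $Es\le k+1$ and $Es^k\le(2k)^k$.*

*(c) For $0<u\le1$, $\Delta(\pi_t,\pi_{ut})\le1-u^k$.*

*(d) If a convex body $C$ contains $B$, the image by $Q$ of its uniform law has a density at most $2^k/\operatorname{vol}_mB$.*

**Proof.** By convexity $uK_s\subset K_{us}$, which gives (a). In particular $w(s)>0$ for $s>0$.

We have $e^{-f/t}1_K=\int_0^\infty e^{-s}1_{K_{st}}\,ds$, so the mixing density is $e^{-s}\operatorname{vol}(K_{st})/\mathcal Z_t$. By (a), its ratio to the gamma density $s^ke^{-s}/k!$ is non-increasing. Thus $s$ is stochastically smaller than this gamma variable, and (b) follows.

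The same formula gives $\mathcal Z_{ut}\ge u^k\mathcal Z_t$. Hence $\pi_t\ge u^k\pi_{ut}$, which gives (c).

Finally, let $C_x=C\cap(x+\mathcal E^\perp)$. Then $C$ contains $\frac12(B+C_x)$, whose volume is $2^{-k}\operatorname{vol}_mB\,\operatorname{vol}_{k-m}C_x$. This gives (d). ∎

Now fix $t>0$, $r>0$ and $0<\epsilon\le1/2$. Let $\zeta$ be independent of all other variables, with density proportional to $e^{-\|x\|}$. Then $E\|\zeta\|=k$ and $E\|\zeta\|^2=k(k+1)$. The density $\kappa$ of $r\zeta$ satisfies
$$\kappa(x+h)\ge e^{-\|h\|/r}\kappa(x).\tag{1}$$
For a law $\mu$ on $K$, let $\mu^r=\mu*\kappa$; the same symbol denotes its density. This density is positive and $|\log\mu^r(y)|=O(1+\|y\|)$, so the entropies below are finite. Define
$$U(y)=\min_{z\in K}\Big(\frac{f(z)}t+\frac\epsilon r\|y-z\|\Big),\qquad \tilde\pi=\frac{e^{-U}}{\tilde{\mathcal Z}},\qquad \operatorname{Ent}(\mu)=\int\mu^r\log\frac{\mu^r}{\tilde\pi}\ \ge 0,$$
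where $\tilde{\mathcal Z}=\int_{\mathbb R^k} e^{-U}$, and
$$\delta=\frac{3k^2r}{\epsilon\,w(t)},\qquad \eta=2k\sqrt\epsilon+\delta .$$
The function $U$ is convex and $(\epsilon/r)$-Lipschitz. It vanishes on $B$, and $U\le f/t$ on $K$. The classical entropy inequality gives
$$\mu^r(A)\le\frac{\operatorname{Ent}(\mu)+1}{\log(1/\beta)}\qquad\text{if }\tilde\pi(A)\le\beta<1.\tag{2}$$

**Lemma 2** *Assume H2 holds and let $\mu$ be a law on $K$.*

*(a) $\operatorname{Ent}(\mu)\le\int\mu^r\log\mu^r+\frac1t\int f\,d\mu+\log\mathcal Z_t+k\epsilon+\delta$.*

*(b) $\Delta(\mu,\pi_t)\le\sqrt{\operatorname{Ent}(\mu)/2}+\eta$.*

*(c) If $C$ is a convex Borel set and $\pi_t(C^c)+\eta\le\beta<1$, then $\mu(C^c)\le\eta+(\operatorname{Ent}(\mu)+1)/\log(1/\beta)$.*

**Proof.** The set $\{U\le s\}$ lies within distance $sr/\epsilon$ of $K_{st}$, and $K_{st}$ contains a ball of radius $\min(s,1)w(t)$. So $\{U\le s\}$ lies in a homothetic copy of $K_{st}$ of ratio $1+(1+s)r/(\epsilon w(t))$. By Lemma 1(b) and Minkowski's inequality,
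$$\frac{\tilde{\mathcal Z}}{\mathcal Z_t}\le E\Big(1+\frac{(1+s)r}{\epsilon w(t)}\Big)^k\le\Big(1+\frac{(2k+1)r}{\epsilon w(t)}\Big)^k\le e^\delta .$$
Since $EU(x+r\zeta)\le f(x)/t+k\epsilon$ on $K$, we obtain (a). Moreover $\tilde\pi\ge e^{-\delta}\pi_t$, so these two laws differ by at most $\delta$ on every measurable set.

Let $C$ be a convex Borel set and $\rho=r/\sqrt\epsilon$. Put
$$C^+=C+[-\rho,\rho]^k,\qquad C^-=\{y:y+[-\rho,\rho]^k\subset C\}.$$
By Markov's inequality $P(r\|\zeta\|>\rho)\le k\sqrt\epsilon$, whence
$$\mu^r(C^-)-k\sqrt\epsilon\le\mu(C)\le\mu^r(C^+)+k\sqrt\epsilon .$$
Each of $C^\pm$ is obtained from $C$ by $k$ operations, one for each axis. Each operation preserves convexity and changes a set of length at most $2\rho$ on every line parallel to its axis. As $U$ is Lipschitz, the maximum of $\tilde\pi$ on a line is at most $\epsilon/(2r)$ times its integral on that line. Thus each operation changes the $\tilde\pi$-measure by at most $\rho\epsilon/r=\sqrt\epsilon$, and
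$$|\tilde\pi(C^\pm)-\pi_t(C)|\le k\sqrt\epsilon+\delta .$$
Pinsker's inequality now gives (b). Inequality (2), applied to the complement of $C^-$, gives (c). ∎

We use the theorem of Brenier and McCann ([16], Theorems 2.12 and 4.8):

**Lemma 3** *Let $\nu$ and $\pi$ be probability densities on $\mathbb R^k$ with finite second moments, with $\nu>0$ everywhere. There is a finite convex function $\Phi$ whose gradient carries $\nu$ to $\pi$ and attains $W_2(\nu,\pi)$. Its hessian $\nabla^2\Phi$ in the sense of Alexandrov satisfies*
$$\nu(y)=\pi(\nabla\Phi(y))\det\nabla^2\Phi(y)\quad\text{for almost all }y.\tag{3}$$

Take $\pi=\pi_t$ and define
$$\Psi=\Phi*\kappa,\qquad F(x)=\tfrac12\|x\|^2-\Psi(x).$$
Since $\nabla\Phi\in K$ almost everywhere, $\Phi$ is Lipschitz and $\nabla\Psi\in K$ everywhere. The distributional hessian of $\Phi$ is a measure with positive semi-definite values. It is uniformly bounded on unit balls, and it is at least $\nabla^2\Phi(y)\,dy$. Its convolution with $\kappa$ is $\nabla^2\Psi$. By (1), $\nabla^2\Psi$ is therefore bounded and Lipschitz, and
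$$\nabla^2\Psi(x+h)\ge e^{-\|h\|/r}\,E\,\nabla^2\Phi(x+r\zeta)\qquad\text{for all }x,h.\tag{4}$$

**Lemma 4** *Assume H1a, b and H2 hold, and $a_nL^3\le\lambda\epsilon r$. Put $V_n=\frac12W_2(\mu_n^r,\pi_t)^2$ and $G_n=a_n\Gamma_n/(2t)$. Then*
$$\operatorname{Ent}(\mu_n)\le\frac{V_n-V_{n+1}}{a_nt}+EJ(G_n)+4k\epsilon+\delta,\qquad 2V_n\le D^2+k(k+1)r^2 .$$

**Proof.** The second inequality comes from the independent coupling. For the first, construct $\Phi,\Psi,F$ with $\nu=\mu_{n+1}^r$, and let $\Phi^*$ be the conjugate of $\Phi$. The inequality $\langle y,z\rangle\le\Phi(y)+\Phi^*(z)$ gives
$$V_j\ge\int\big(\tfrac12\|y\|^2-\Phi(y)\big)\mu_j^r(dy)+\int\big(\tfrac12\|z\|^2-\Phi^*(z)\big)\pi_t(dz),$$
with equality for $j=n+1$. Since $E\zeta=0$, subtraction yields
$$V_{n+1}-V_n\le EF(X_{n+1})-EF(X_n).$$

If $y$ lies on the segment from $\Pi x$ to $x$, then $\langle y-z,x-\Pi x\rangle\ge0$ for all $z\in K$. Taking $z=\nabla\Psi(y)$ shows that $F(\Pi x)\le F(x)$. By (4) and Taylor's formula,
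$$F(x+h)\le F(x)+\langle x-\nabla\Psi(x),h\rangle+\tfrac12\|h\|^2-\tfrac12e^{-\|h\|/r}E\langle h,\nabla^2\Phi(x+r\zeta)h\rangle .$$
Apply this with $x=X_n$ and $h=-a_nY_n$. By H1a, b,
$$E\big[e^{-a_n\|Y_n\|/r}Y_nY_n'\mid T_n\big]\ge\Gamma_n-\frac{a_nL^3}r\,\mathrm{Id}\ge(1-\epsilon)\Gamma_n .$$
Put $S=X_n+r\zeta$ and use H2 for the first-order term. We obtain
$$\frac{V_{n+1}-V_n}{a_nt}\le\frac{E[f(\nabla\Phi(S))-f(X_n)]}t+E\big[\operatorname{tr}G_n-(1-\epsilon)\operatorname{tr}\big(G_n\nabla^2\Phi(S)\big)\big].$$

For positive definite $G$ and $H$, we have $\operatorname{tr}(GH)\ge k+\log\det G+\log\det H$. So the last bracket is at most $J(G_n)+2k\epsilon-\log\det\nabla^2\Phi(S)$. By (3),
$$\log\det\nabla^2\Phi(S)=\log\mu_{n+1}^r(S)+f(\nabla\Phi(S))/t+\log\mathcal Z_t\quad\text{a.s.}$$
The terms in $f(\nabla\Phi(S))$ cancel, leaving
$$E\log\mu^r_{n+1}(S)+\frac{Ef(X_n)}t+\log\mathcal Z_t\le\frac{V_n-V_{n+1}}{a_nt}+EJ(G_n)+2k\epsilon .$$

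Finally, the joint convexity of relative entropy, (1) and $\lambda\le L^2$ give
$$\int\mu_n^r\log\mu_n^r-E\log\mu_{n+1}^r(S)=\int\mu_n^r\log\frac{\mu_n^r}{\mu_{n+1}^r}\le\frac{E\|X_{n+1}-X_n\|}r\le\frac{a_nL}r\le\epsilon .$$
Add the last two inequalities and use Lemma 2(a). ∎

If $A\in T_N$ has positive probability, H1 and H2 remain true for $n\ge N$ under $P(\cdot\mid A)$. So Lemma 4 holds for these conditional laws with the same constants.

Suppose now:

- (H3) $a_n=cn^{-\gamma}$, with $c>0$ and $0<\gamma<1/2$.

Fix an integer $p>1/(1-2\gamma)$ and put $I_l=\{l^p,\dots,(l+1)^p-1\}$. Then $\max I_l/\min I_l\to1$ and $\sum_{I_l}a_n^2\to\infty$.

**Lemma 5** *Let $\xi_n$ be $T_n$-measurable with $|\xi_n|\le1$. Assume that numbers $\beta_l$ satisfy $E[\sum_{I_l}\xi_n\mid A]\le\beta_l|I_l|$ for every $A\in T_{l^p}$ of positive probability. Then $\limsup\frac1n\sum_{j\le n}\xi_j\le\limsup\beta_l$ a.s.*

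**Proof.** Let $S_l=\sum_{I_l}\xi_n$. The assumption gives $E[S_l\mid T_{l^p}]\le\beta_l|I_l|$ a.s. Since $|I_l|/l^p=O(1/l)$, the martingale $\sum_l(S_l-E[S_l\mid T_{l^p}])/l^p$ is bounded in $L^2$. Kronecker's lemma gives the result at the ends of the blocks, and an incomplete block contributes $o(n)$. ∎

## 3. Theorems on the limit law and the limit set

**Theorem 6** *Assume H1a, b and H2 hold. Let $I$ be a finite interval of positive integers and $t>0$. Put*
$$p_n=\frac{a_n}{\sum_Ia_j},\qquad \epsilon=\Big(\frac{kL^3\max_Ia_j}{\lambda\,w(t)}\Big)^{1/3}.$$
*Then*
$$\sum_{n\in I}p_n\,\Delta(\mu_n,\pi_t)^2\le\frac{D^2}{t\sum_Ia_n}+\sum_{n\in I}p_n\,EJ\Big(\frac{a_n\Gamma_n}{2t}\Big)+41k^2\epsilon .$$

For a constant gain $a$, with $\Gamma_n=\sigma^2\mathrm{Id}$ and $t=\sigma^2a/2$, the middle term vanishes. The shape of $f$ enters the bound only through $w(t)$.

**Proof.** We may suppose $\epsilon\le1/2$, since $\Delta\le1$. Take $r=\epsilon^2w(t)/k$. Then Lemma 4 applies on $I$, with $\delta=3k\epsilon$ and $V_n\le D^2$. Summing gives
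$$\sum_Ip_n\operatorname{Ent}(\mu_n)\le\frac{D^2}{t\sum_Ia_n}+\sum_Ip_nEJ(G_n)+7k\epsilon.\tag{5}$$
By Lemma 2(b), $\Delta(\mu_n,\pi_t)^2\le\operatorname{Ent}(\mu_n)+2\eta^2$, and $2\eta^2\le34k^2\epsilon$. ∎

Suppose, for some $\sigma>0$:

- (H4a) $w(t)/t\to\infty$ as $t\to0$.
- (H4b) For every $\tau>0$ there is a convex Borel set $C$ such that $\pi_t(C)\to1$ as $t\to0$, and $\|\Gamma_n-\sigma^2\mathrm{Id}\|\le\tau$ on $\{X_n\in C\}$ for all $n$.

These conditions hold in each of the following cases.

1. $B$ has an interior point, and $\Gamma_n=\sigma^2\mathrm{Id}$ when $X_n\in\operatorname{int}B$. Here $w(t)\ge w(0)>0$, and we take $C=\operatorname{int}B$.
2. $f(x)=o(\|x-z\|)$ as $x\to z$ for some $z\in B$, and $\|\Gamma_n-\sigma^2\mathrm{Id}\|\le\omega(d(X_n,B))$ for a function $\omega$ tending to $0=\omega(0)$ at $0$. Here $f=o(u)$ on $z+u(K-z)$, which gives H4a. We take $C=K_s$ with $s$ small.

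A fixed positive definite matrix $\Gamma$ in place of $\sigma^2\mathrm{Id}$ can be handled by a matrix gain, as allowed in [3]. One uses the gain $a_n\Gamma^{-1}$ and projects for the norm $(x'\Gamma x)^{1/2}$. The change of variable $x\mapsto\Gamma^{1/2}x$ then gives our setting with $\sigma=1$.

**Theorem 7** *Assume H1a, b, H2, H3 and H4a, b hold, and put $t_n=\sigma^2a_n/2$. Then:*

*(a) for every non-random sequence $(C_n)$ of convex Borel sets,*
$$\frac1n\sum_{j\le n}\big(1_{C_j}(X_j)-\pi_{t_j}(C_j)\big)\to0\quad\text{a.s.};$$

*(b) $\frac1n\sum_{j\le n}\Delta(\mu_j,\pi_{t_j})\to0$;*

*(c) $W_2(\mu_n,\pi_{t_n})\to0$.*

The sets $C_n$ may shrink, so (a) and (b) also describe the fluctuations transverse to $B$.

**Proof.** Consider a sequence of intervals $I$ such that
$$\min I\to\infty,\qquad \frac{\max I}{\min I}\to1,\qquad \liminf\sum_Ia_n^2>0 .$$
Take $t=t_{1+\max I}$, and $\epsilon,r$ as in the proof of Theorem 6. By H4a, the numbers $\epsilon,r,\delta,\eta$ tend to $0$.

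Uniformly on $I$, $G_n=(1+o(1))\Gamma_n/\sigma^2$. By H1a, b, $J(G_n)$ is bounded, so the right side of (5) is bounded. Lemma 2(c) then gives $\sum_Ip_nP(X_n\notin C)\to0$ for each set $C$ of H4b. As $\tau$ is arbitrary,
$$\sum_Ip_nEJ(G_n)\to0.\tag{6}$$
These estimates are uniform over the conditional probabilities $P(\cdot\mid A)$ with $A\in T_{\min I}$.

First take $I=I_l$. Then $t\sum_Ia_n\to\infty$ and $p_n|I|\to1$ uniformly. Theorem 6, (6) and Lemma 1(c) give
$$\frac1{|I_l|}\sum_{n\in I_l}\Delta(\mu_n,\pi_{t_n})\to0,$$
again uniformly over the conditional laws. This proves (b). Lemma 5, applied to $\pm(1_{C_n}(X_n)-\pi_{t_n}(C_n))$, proves (a).

For (c), fix $R>0$ and take $I=\{N,\dots,n-1\}$, with $N=N(n)$ such that $\sum_Ia_j^2\to R$. Since $na_n^2\to\infty$, we have $N/n\to1$. By Theorem 6 and (6), some $j\in I$ satisfies
$$\Delta(\mu_j,\pi_{t_n})^2\le\frac{2D^2}{\sigma^2R}+o(1).$$
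Sum Lemma 4 from $j$ to $n-1$ and drop the entropies. By (6), $V_n\le V_j+o(1)$. Since $r\to0$,
$$W_2(\mu_n,\pi_{t_n})\le W_2(\mu_j,\pi_{t_n})+o(1).$$
If $K$ is covered by $N_s$ disjoint half-open cubes of side $s$, any two laws on $K$ satisfy $W_2^2\le ks^2+D^2N_s\Delta$. Let $n\to\infty$, then $R\to\infty$, then $s\to0$. ∎

**Corollary 8** *Assume the hypotheses of Theorem 7 hold.*

*(a) Almost surely, every limit point $g$ of $\bar X_n$ satisfies $g+(g-z)/k\in B$ for all $z\in B$.*

*(b) Assume also that $B$ has an interior point, or that the graph of $f$ over $K$ is subanalytic (for instance, semialgebraic). Then $\mu_n\to\pi_0$ and $\hat\mu_n\to\pi_0$ a.s., where $\pi_0$ has on $B$ the density*
$$\varphi(x)=\lim_{s\to0}\frac{\operatorname{vol}_{k-m}\big(K_s\cap(x+\mathcal E^\perp)\big)}{\operatorname{vol}_kK_s}.$$
*This density is constant if $m=k$. Otherwise $\varphi^{1/(k-m)}$ is concave. For every starting point,*
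$$\bar X_n\to\lim_{s\to0}\operatorname{centroid}(K_s)\quad\text{a.s.}$$

For example, if $f(x,y)=y^2/x$ on $[1,2]\times[-1,1]$, the density on the segment of solutions is proportional to $\sqrt x$.

**Proof.** Apply Theorem 7(a) to the half-open dyadic cubes. Almost surely, for every continuous $\psi$ on $K$,
$$\frac1n\sum_{j\le n}\Big(\psi(X_j)-\int\psi\,d\pi_{t_j}\Big)\to0.\tag{7}$$

By the Minkowski–Radon theorem, the centroid $g$ of a convex body $C\subset\mathbb R^k$ satisfies $g+(g-z)/k\in C$ for all $z\in C$. By Lemma 1(b) and convexity, the mean $g_j$ of $\pi_{t_j}$ therefore satisfies $g_j+(g_j-z)/k\in K_{(k+1)t_j}$ for $z\in B$. Averaging over $j$ and using (7) gives (a).

For (b), by Lemma 1(b), Theorem 7(c) and (7), it suffices to show that the uniform law on $K_s$ tends to $\pi_0$. This is clear if $m=k$ or $m=0$.

In the other cases we use [8]: the volume of a member of a bounded subanalytic family is a polynomial in subanalytic functions of the parameter and in their logarithms. As $s\to0$, such a volume is either eventually zero or equivalent to a positive multiple of some $s^\alpha|\log s|^\beta$. So the quotient defining $\varphi(x)$ has a limit for each $x\in B$. The quotient is bounded by Lemma 1(d), and it is eventually zero for $x\in\mathcal E\setminus B$. Dominated convergence and $K_s\downarrow B$ give the convergence of the laws. The concavity follows from the Brunn–Minkowski inequality. ∎

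We now remove H4. In the next theorem $K$ may be unbounded, and the $M_n$ need not be subgradients. Suppose that $B$ is a non-empty compact convex subset of $K$, with projection $\Pi_B$, and:

- (H5a) $\langle x-z,M_n(x)\rangle\ge0$ for all $x\in K$, $z\in B$ and $n$.
- (H5b) For every $\tau>0$ there is $c_\tau>0$ such that $\langle x-\Pi_Bx,M_n(x)\rangle\ge c_\tau d(x,B)$ for all $n$ and all $x\in K$ with $d(x,B)\ge\tau$.
- (H6) $\sum a_n=\infty$ and $\sum a_n^{1+q/2}<\infty$.

H5a, b hold when the $M_n$ are subgradients of a continuous convex function $f$ whose set $B$ of minimizers on $K$ is non-empty and compact. Indeed, both inner products are at least $f(x)-\min f$. By convexity, this is at least $d(x,B)/\tau$ times its minimum on $\{y\in K:d(y,B)=\tau\}$.

**Theorem 9** *Assume H1a, b, H5a, b and H6 hold, and put $s_n=\sum_{j\le n}a_j^2$.*

*(a) If $(s_n)$ is bounded, $X_n$ converges a.s. to a point of $B$.*

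*(b) If $s_n\to\infty$, the set of limit points of $(X_n)$ is a.s. equal to $B$. Moreover*
$$\{X_j: j\le n,\ s_j\ge\sqrt{s_n}\}\to B\quad\text{a.s. for the Hausdorff distance.}$$

Part (a) and the noise estimate below are classical [2, 15]. Part (b) uses Hopf's barrier function, as is usual for non-degenerate diffusions.

**Proof.** We first show that $d_n=d(X_n,B)\to0$. Let $u_n=(X_n-\Pi_BX_n)/d_n$, with $u_n=0$ if $d_n=0$. If $d_n>0$,
$$d_{n+1}\le\|d_nu_n-a_nY_n\|\le d_n-a_n\langle u_n,Y_n\rangle+\frac{a_n^2\|Y_n\|^2}{2d_n}.\tag{8}$$
Fix $\tau>0$. When $d_n\ge\tau$, this gives $d_{n+1}\le d_n-c_\tau a_n+e_n$, where
$$e_n=-a_n\langle u_n,Y_n-M_n(X_n)\rangle+\frac{a_n^2\|Y_n\|^2}{2\tau}.$$

Cut the large integers into consecutive intervals $I$ with $1\le\sum_Ia_n\le2$. Consider the $q$-th moment of the largest absolute partial sum on $I$ of the first term of $e_n$, and the $(q/2)$-th moment of $\sum_Ia_n^2\|Y_n\|^2$. By the inequalities of Burkholder and Minkowski, both are at most a constant times
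$$\Big(\sum_Ia_n^2\Big)^{q/2}\le2^{q/2-1}\sum_Ia_n^{1+q/2}.$$
These bounds are summable over $I$. So, almost surely, $a_n\|Y_n\|\to0$, and the sums of $e_n$ over subintervals of $I$ tend uniformly to $0$.

For large $N$, the sum $\sum_{j=N}^n(e_j-c_\tau a_j)$ is therefore at most $2\tau$ for all $n$, and it tends to $-\infty$. Hence $d_n<\tau$ infinitely often. Starting from the last such time before $n$, we get $\limsup d_n\le4\tau$. Thus $d_n\to0$ a.s.

In case (a), $E[\|X_{n+1}-z\|^2\mid T_n]\le\|X_n-z\|^2+a_n^2L^2$ for $z\in B$. By the Robbins–Siegmund lemma [15], $\|X_n-z\|$ converges a.s. This holds simultaneously for a countable dense set of $z$, and hence for all $z\in B$. Taking for $z$ a limit point of $(X_n)$ proves (a).

In case (b), fix $z\in B$ and $\rho>0$. Put $\beta=L^2/(\lambda\rho^2)$ and $h(x)=e^{-\beta\|x-z\|^2}$. Then $h(\Pi x)\ge h(x)$, and the derivatives of $h$ are bounded. By H5a, the first-order term of Taylor's formula has non-negative conditional mean. Therefore
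$$E[h(X_{n+1})\mid T_n]-h(X_n)\ge a_n^2\beta L^2h(X_n)\Big(\frac{2\|X_n-z\|^2}{\rho^2}-1\Big)-O(a_n^3).$$
For large $n$, $h(X_n)\ge h_0:=e^{-\beta(1+\operatorname{diam}B)^2}$. The martingale differences $h(X_{n+1})-E[h(X_{n+1})\mid T_n]$ have variances $O(a_n^2)$. Since $\sum a_n^2/s_n^2<\infty$, their partial sums are $o(s_n)$ a.s.

Put $v_n=s_n^{-1}\sum_{j\le n}a_j^21_{\{\|X_j-z\|<\rho\}}$. Summing the inequality above gives $h_0(1-v_n)-v_n\le o(1)$, so $\liminf v_n\ge h_0/2$ a.s. The indices with $s_j<\sqrt{s_n}$ have total weight $o(s_n)$. So, for large $n$, the set in (b) meets the ball of centre $z$ and radius $\rho$. Use finite $\rho$-nets of $B$ for rational $\rho$, together with $d_n\to0$, to conclude. ∎

**Theorem 10** *Assume H1a, b, H2, H3 and H6 hold, and $m\ge1$. Almost surely, every limit point of $\hat\mu_n$ is carried by $B$ and has a density for the $m$-dimensional volume. In particular, every limit point of $\bar X_n$ lies in the relative interior of $B$.*

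**Proof.** The limit laws are carried by $B$, by Theorem 9. On $I_l$, apply Lemma 4 with $t=a_{l^p}$, $\epsilon=1/2$ and $r=2tL^3/\lambda$. By Lemma 1(a), $w(t)\ge t\,w(1)$ for $t\le1$, so $\delta$ is bounded. Hence, for large $l$, the mean of $\operatorname{Ent}(\mu_n)$ over $I_l$ is at most a constant $C_1$. This also holds under every $P(\cdot\mid A)$ with $A\in T_{l^p}$.

The law $\tilde\pi$ is a mixture of the uniform laws on the convex bodies $\{U\le s\}$, which contain $B$. By Lemma 1(d), its image by $Q$ has a density at most $2^k/\operatorname{vol}_mB$.

Let $\beta\in(0,1)$ be rational. Let $O\subset\mathcal E$ be a finite union of open rational boxes with $\operatorname{vol}_mO<\beta2^{-k}\operatorname{vol}_mB$. A small neighbourhood of $\bar O$ satisfies the same inequality. Since $r\to0$, (2) and Lemma 5 give
$$\limsup\hat\mu_n(Q^{-1}O)\le\frac{C_1+1}{\log(1/\beta)}\quad\text{a.s.}$$
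There are countably many pairs $(\beta,O)$. So, almost surely, every limit law satisfies this bound for all of them. By monotone convergence it does so for every open $O\subset\mathcal E$ with $\operatorname{vol}_mO<\beta2^{-k}\operatorname{vol}_mB$. Letting $\beta\to0$ proves absolute continuity. The mean of an absolutely continuous law on $B$ lies in the relative interior of $B$. ∎

H4a fails for piecewise affine problems with $m<k$, but their limit law can still be found. Suppose:

- (H7a) $K$ is a polytope and $f$ is the maximum of finitely many affine functions. $M_n(x)$ is a convex combination of the gradients of those which attain the maximum at $x$.
- (H7b) $\|Y_n\|\le L$, and $Q\Gamma_nQ=\sigma^2Q$ whenever $X_n$ lies in a fixed open set containing the relative interior of $B$.

**Theorem 11** *Assume H1b, H2, H3 and H7a, b hold. Then, almost surely, $\hat\mu_n$ tends to the uniform law on $B$ and $\bar X_n$ tends to the centroid of $B$.*

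**Proof.** H1a and H6 hold for large $q$, so Theorem 9 applies. We may therefore suppose $m\ge1$, and Theorem 10 applies too.

*Distance to $B$.* Put $\rho_n=d_n/a_n$. By Hoffman's bound for linear inequalities, $f\ge c_0\,d(\cdot,B)$ on $K$ for some $c_0>0$. Also $1/a_{n+1}-1/a_n\to0$. So the increments of $\rho_n$ are bounded and, by (8), their conditional mean is at most $-c_0/2$ when $n$ and $\rho_n$ are large. For every small $\beta>0$ there are thus $\vartheta<1$ and $C_2$ such that, for large $n$,
$$E[e^{\beta\rho_{n+1}}\mid T_n]\le\vartheta e^{\beta\rho_n}+C_2 .$$
The same inequality for $2\beta$ shows that $e^{\beta\rho_n}$ is bounded in $L^2$. Summing and using the strong law for martingales gives
$$\limsup\frac1n\sum_{j\le n}\rho_j^2<\infty\quad\text{a.s.}\tag{9}$$

*Motion along $B$.* Write $X_{n+1}=X_n-a_n(Y_n+N_n)$. Here $N_n$ is an outer normal to $K$ at $X_{n+1}$, and $\|N_n\|\le L$.

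Let $\ell$ be an affine piece of $f$, or define a constraint $\ell\le0$ of $K$, and suppose that it is active at $X_n$. Then $\ell\le0$ on $B$ and $\ell(QX_n)\ge-\|\nabla\ell\|d_n$. If $Q\nabla\ell\ne0$, the event
$$A_n=\{d(QX_n,\mathcal E\setminus B)\le C_3d_n\}$$
therefore occurs, where $C_3$ is the largest finite ratio $\|\nabla\ell\|/\|Q\nabla\ell\|$. So $QM_n(X_n)=0$ outside $A_n$, and $QN_n=0$ outside $A_{n+1}$. Since $\|X_n-QX_n\|\le d_n$, we get for all $z\in B$
$$\langle M_n(X_n),QX_n-z\rangle\ge-Ld_n1_{A_n},\qquad\langle N_n,QX_{n+1}-z\rangle\ge-Ld_{n+1}1_{A_{n+1}}.\tag{10}$$
By Theorem 10 and $d_n\to0$, the events $A_n$ have frequency zero. So do the times at which $X_n$ is outside the open set of H7b. By (9) and the Cauchy–Schwarz inequality, $\frac1n\sum_{j\le n}\rho_j1_{A_j}\to0$ a.s.

Let $\Psi$ be any function on $\mathcal E$ with bounded Lipschitz hessian and $\nabla\Psi\in B$, and put $F=\frac12\|\cdot\|^2-\Psi$. Integrate the second inequality of (10) along the segment from $QX_{n+1}$ to $Q(X_n-a_nY_n)$, taking for $z$ the value of $\nabla\Psi$. Then use Taylor's formula and the first inequality. We find
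$$\frac{F(QX_{n+1})-F(QX_n)}{a_n^2}\le\frac{\xi_n}{a_n}+\frac12\langle QY_n,\nabla^2F(QX_n)QY_n\rangle+L\big(\rho_n1_{A_n}+\rho_{n+1}1_{A_{n+1}}\big)+O(a_n),$$
where the $\xi_n$ are bounded martingale differences.

Average over the first $n$ indices. By Abel summation, the left side gives $O(1/(na_n^2))$. The mean of $\xi_j/a_j$ tends to $0$ a.s., because $\sum(ja_j)^{-2}<\infty$. By H7b, almost surely every limit point $\mu$ of $\hat\mu_n$ then satisfies
$$\int\operatorname{tr}(\mathrm{Id}-\nabla^2\Psi)\,d\mu\ge0.\tag{11}$$
The restrictions to $B$ of these hessians form a separable set for the uniform norm. So, almost surely, (11) holds for all such $\Psi$ at once.

*Identification of $\mu$.* Use Section 2 in $\mathcal E$, with $B$ in place of $K$ and $f=0$. The Gibbs law is then the uniform law $\pi$ on $B$. Construct $\Phi$ and $\Psi$ from $\nu=\mu^r$. By (11), (4) with $h=0$, and (3),
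$$0\le\int\operatorname{tr}(\mathrm{Id}-\nabla^2\Phi)\,d\mu^r\le-\int\log\det\nabla^2\Phi\,d\mu^r=-\int\mu^r\log\mu^r-\log\operatorname{vol}_mB .$$
Lemma 2(a, b) gives $\Delta(\mu,\pi)\le\sqrt{(m\epsilon+\delta)/2}+\eta$. Letting $r\to0$ and then $\epsilon\to0$ gives $\mu=\pi$. ∎

For a general convex problem satisfying neither H4 nor H7, Theorems 9 and 10 apply under their hypotheses, but we do not identify the limit laws.

## 4. Application to the estimation of both ends of a quantile interval

Let $Z,Z_1,Z_2,\dots$ be independent real variables with the same arbitrary law, and let $0<\alpha<1$. The quantile interval is
$$[u,v]=\{x:P(Z<x)\le\alpha\le P(Z\le x)\}.$$
Take the process of [3], with one observation per step and $X_1$ fixed:
$$X_{n+1}=X_n-cn^{-\gamma}\big(1_{\{Z_n<X_n\}}-\alpha\big),\qquad c>0 .$$
Let $S_n\ge0$ be defined by $S_n^2=\frac1n\sum_{j\le n}(X_j-\bar X_n)^2$.

**Theorem 12** *If $0<\gamma\le1/2$, then $\liminf X_n=u$ and $\limsup X_n=v$ a.s. If $0<\gamma<1/2$, then*
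$$\bar X_n-\sqrt3\,S_n\to u,\qquad\bar X_n+\sqrt3\,S_n\to v\quad\text{a.s.}$$

Feldman and Tucker [10] showed that the sample quantile oscillates when $u<v$, and obtained consistency by shifting the rank. The estimator above is recursive: besides $n$, it stores only $X_n$, $\bar X_n$ and $S_n$.

**Proof.** The function $M(x)=P(Z<x)-\alpha$ is the left derivative of a convex function whose set of minimizers is $[u,v]$. Also $\min(\alpha,1-\alpha)\le|Y_n|\le1$. So H1a, b, H5a, b and H6 hold for large $q$. Theorem 9(b) gives the first assertion, and also the second if $u=v$.

Let $u<v$ and $\gamma<1/2$. For each $N$, consider the process projected on $[u-1,v+1]$ that starts at time $N$ from the projection of $X_N$ and uses the same observations. When it lies in $(u,v)$, its second moment $\Gamma_n$ equals $\alpha(1-\alpha)$. By Corollary 8(b), whose proof does not depend on the starting time, its empirical law tends a.s. to the uniform law on $[u,v]$.

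Almost surely, $(X_n)$ coincides with one of these processes from its starting time on. Hence $\bar X_n\to(u+v)/2$ and $S_n^2\to(v-u)^2/12$. ∎

## 5. Application to median regression under convex constraints

Let $(b,Z),(b_1,Z_1),\dots$ be independent with the same law in $\mathbb R^k\times\mathbb R$, with $E\|b\|^3<\infty$ and $E[bb']\le\mathrm{Id}$. The matrix $E[bb']$ is known and may be singular. Let $K$ be a convex body. Let $f(x)$ be $E(|b'x-Z|-|Z|)$ minus its minimum on $K$, and let $B$ be the set of its minimizers on $K$.

Let $(\xi_n)$ be independent and identically distributed bounded centred vectors, independent of the data, with covariance $\mathrm{Id}-E[bb']$. They vanish if $E[bb']=\mathrm{Id}$. With $\operatorname{sgn}0=1$ and $X_1\in K$ fixed, define
$$X_{n+1}=\Pi\Big(X_n-a_n\big(b_n\operatorname{sgn}(b_n'X_n-Z_n)+\xi_n\big)\Big).$$

Suppose:

- (H8a) $Z=b'\theta+R$ with $\theta\in K$ and $P(R>0\mid b)=P(R<0\mid b)=1/2$.
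- (H8b) $b$ is bounded and $|R|$ is bounded away from $0$.
- (H9) $(b,Z)$ takes finitely many values and $K$ is a polytope.

**Theorem 13** *Assume H3 holds.*

*(a) Under H8a, the conclusions of Theorem 7 and Corollary 8(a) hold with $t_n=a_n/2$.*

*(b) Under H8a, b, or under H9, $\hat\mu_n$ tends a.s. to the uniform law on $B$, and $\bar X_n$ tends a.s. to the centroid of $B$.*

Part (a) needs neither a density for $R$ nor the identifiability of $\theta$, and $\theta$ may lie on the boundary of $K$. Hypothesis H9 describes least absolute deviations on a finite data set, sampled with replacement.

**Proof.** The conditional mean of $Y_n$ is a subgradient of $f$ at $X_n$, and $\Gamma_n=\mathrm{Id}$. So H1a, b, H2 and H4b hold, with $q=3$ and $\sigma=1$.

For $R\ne0$ we have $|s-R|-|R|=-s\operatorname{sgn}R+2(s\operatorname{sgn}R-|R|)^+$. Under H8a it follows that
$$f(x)=2E\big(b'(x-\theta)\operatorname{sgn}R-|R|\big)^+\le2\|x-\theta\|\,E\big[\|b\|1_{\{|R|<\|b\|\|x-\theta\|\}}\big]=o(\|x-\theta\|).$$
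Thus $\theta\in B$ and H4a holds, which proves (a).

Under H8a, b, the same formula shows that $f$ vanishes on a neighbourhood of $\theta$ in $K$. So $B$ has an interior point and Corollary 8(b) applies. Under H9, hypotheses H7a, b hold and Theorem 11 applies. ∎
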